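# Asymmetric Network Games: Screening of Asymmetry and Network Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear-quadratic game on a symmetric network has a potential function, and its approximate Nash equilibria are easy to find. On asymmetric networks, $\alpha$-potential functions give an error governed by the largest asymmetry at any player, so one unreciprocated link is enough to spoil the guarantee. This paper shows that on networks of subexponential growth, such as lattices, asymmetry is *screened*. For every $\epsilon>0$, any maximizer of the potential of the symmetric part agrees with an $\epsilon$-Nash equilibrium of the asymmetric game outside a bounded distance from the asymmetric links. The distance depends neither on the number of players nor on the number of such links, and the game need not be monotone. Consequently, an $\epsilon$-Nash equilibrium can be computed in expected linear time when a small constant fraction of randomly placed players have strongly asymmetric links. The growth condition is sharp. For every exponential growth rate, however small, a single one-way link makes the problem PPAD-complete at constant accuracy, even with bounded degrees and weights.

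## 1 Introduction

Equilibria of network games are best understood when interactions are symmetric, so that there is a potential function [5, 16], or when the game is monotone [19]. Rokade, Jain, Parise, Krishnamurthy and Tardos [20] go beyond both cases using $\alpha$-potential functions. For a linear-quadratic (LQ) game with adjacency matrix $G$, they show that simple dynamics reach a $2\alpha$-Nash equilibrium, with $\alpha$ proportional to $\|G-G^T\|_\infty$.

This covers networks in which every relationship is almost reciprocal. It does not cover networks in which almost every relationship is reciprocal. A better choice of $\alpha$-potential cannot help. If players $i$ and $j$ walk around the four corners of $[0,1]^2$, their utility changes add up to $\pm(G_{ij}-G_{ji})$, so every $\alpha$-potential has $\alpha\ge |G_{ij}-G_{ji}|/4$. We ask whether a few strongly asymmetric links can be dealt with locally, to any accuracy. The answer is decided by the growth of the symmetric network around them.

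**Contributions:**

1. We prove a screening theorem for concave games that are potential games outside an arbitrary set $S$ of players (Theorem 1). Under subexponential growth, any local maximizer of the potential can be turned into an $\epsilon$-Nash equilibrium by changing only actions near $S$. Under polynomial growth, distance $O(\epsilon^{-1}\log \epsilon^{-1})$ suffices.
2. For LQ games on such networks, we give an algorithm that reaches any fixed accuracy (Theorem 2). It takes $O(N)+2^{O(k)}$ operations when $k$ of the $N$ players have irregular links. It takes $O(N)$ expected operations when players are irregular independently with a small constant probability.
3. We show that no exponential growth rate can be allowed (Theorem 3). A symmetric network with one additional one-way link can simulate an arbitrary degree-three, two-action polymatrix game at constant accuracy.

**Related works:** *Near-potential and $\alpha$-potential games* were developed in [7, 12] and applied to static network games in [20]. Recent work lowers $\alpha$ by rescaling utilities [14] or by optimizing over a class of potentials [8]. The resulting equilibrium guarantees still have an error floor set by $\alpha$. Other positive results for directed networks assume weak or symmetrizable interactions [3, 19], or a tree-like network [15, 18]. Our networks can have strong interactions of both signs and unbounded treewidth.

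The closest precedent for our method is the use of *exponentially weighted potentials* on graphs of slow growth. This device appears in the study of majority dynamics [17, 22]. Babichenko and Tamuz [2] use slow growth to bound the number of moves per player in exact potential games. We borrow the weighting. On its own it says little about asymmetric games, whose dynamics can cycle forever. The new step is to choose the initial condition by a fixed point argument, so that the asymmetric links contribute almost nothing along the trajectory.

On *computational hardness*, approximate equilibria are PPAD-hard for polymatrix games [21] and for public goods games on directed networks [18]. Hardness persists for mixtures of coordination and zero-sum edges [6], even with two teams and inverse-polynomial accuracy [1, 4]. These reductions use a number of non-potential edges that grows with the instance. Stationary points of quadratic potentials are also hard to compute, but only at very high precision [9]. Theorem 3 concerns one such edge and constant accuracy, where the symmetric problem takes linear time.

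**Organization:** Section 2 presents the screening theorem. Section 3 turns to LQ games and gives the algorithm, examples and the converse. Section 4 concludes. All proofs are in the appendix.

**Notation:** Let $[N]=\{1,\dots,N\}$, let $\partial_i=\partial/\partial a_i$, and let $\mathcal P$ be the projection onto $[0,1]$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

## 2 Screening in locally potential games

There are $N$ players with actions $a_i\in[0,1]$. Each utility $u_i$ is continuously differentiable, and $g_i:=\partial_i u_i$.

**Definition 1 (Approximate equilibria).** The *regret* of player $i$ at $a$ is $\max_{a_i'}u_i(a_i',a_{-i})-u_i(a)$. A profile is an *$\epsilon$-Nash equilibrium* if every player's regret is at most $\epsilon$. It is *$\tau$-stationary* for $g=(g_i)_i$ if, for all $i$,
$$g_i(a)>\tau\ \Rightarrow\ a_i=1,\qquad g_i(a)<-\tau\ \Rightarrow\ a_i=0.$$

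If $u_i$ is concave in $a_i$, these two implications bound the regret of player $i$ by $\tau$.

Fix an undirected graph on the players, called the *backbone*. Write $d$ for its distance, and $\mathcal N_r(X)$ for the set of players within distance $r$ of $X$.

**Assumption 1 (Potential structure outside $S$).** Each $u_i$ is concave in $a_i$. There are a set $S\subseteq[N]$, a constant $K\ge1$ and a $\mathcal C^1$ function $\phi$ such that $g_i=\partial_i\phi+J_i$, where:

(i) $\partial_i\phi$ depends only on the actions in $\mathcal N_1(i)$;

(ii) $J_i\equiv0$ for $i\notin S$, and every $J_i$ depends only on the actions in $S$;

(iii) $\partial_i\phi$ and $J_i$ are bounded by $K$ in absolute value and are $K$-Lipschitz in the sup norm.

The function $\phi$ need not be concave. The players in $S$ may influence each other regardless of their distance in the backbone.

**Assumption 2 (Subexponential growth).** For all $i$ and $r$, $|\mathcal N_r(i)|\le V(r)$, where $\log V(r)=o(r)$.

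Given $\epsilon\in(0,1/2]$, set $\theta:=1-\epsilon/(8K)$ and $\delta:=\epsilon^2/(128K)$. Let $R\ge0$ be the least integer with
$$\sum_{r>R}\theta^rV(r)\le\delta. \tag{1}$$
It depends only on $\epsilon$, $K$ and $V$. For fixed $K$ and polynomial $V$, we have $R=O(\epsilon^{-1}\log\epsilon^{-1})$.

**Definition 2 (Local maximizer).** A profile $a^*$ is an *$(R,\delta)$-maximizer* of $\phi$ if no change of actions within a single ball $\mathcal N_R(i)$ raises $\phi$ by more than $\delta$.

Every global maximizer qualifies. Our main result says that such a profile needs correcting only near $S$.

**Theorem 1 (Screening).** *Consider a game satisfying Assumptions 1 and 2, and let $a^*$ be an $(R,\delta)$-maximizer of $\phi$. Then the game has an $\epsilon$-Nash equilibrium that coincides with $a^*$ outside $\mathcal N_{2R+1}(S)$.*

The obvious approach is to freeze the distant players and take any equilibrium among the others. This fails, because the first frozen layer may then want to move. The proof in Appendix A instead lets everybody follow gradient play with a threshold, a continuous variant of [20, Algorithm 2], and slows play down as the players in $S$ move. Brouwer's theorem provides initial actions near $S$ to which those players return at the end. A weighted potential then shows that neither $S$ nor the distant players move appreciably. The slowdown therefore never halts play, and the trajectory passes close to an approximate equilibrium.

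**Remark 1.** Assumption 2 is used only to satisfy (1). Thus Theorem 1 also holds for $V(r)=Ce^{hr}$ whenever $\epsilon>8Kh$.

## 3 Linear-quadratic network games

Absorbing the interaction strength into the adjacency matrix $G$, an LQ network game has utilities
$$u_i(a)=-\tfrac12a_i^2+\beta_ia_i+a_i\sum_jG_{ij}a_j,\qquad a_i\in[0,1].$$
Suppose we are given a decomposition $G=B+J$, where $B$ is symmetric and both matrices have zero diagonal. The backbone is the graph of nonzero entries of $B$. Call player $i$ *irregular* if row $i$ of $J$ is nonzero. Let $S$ consist of all $i$ and $j$ with $J_{ij}\ne0$. Then Assumption 1 holds with
$$\phi(a)=-\tfrac12\|a\|_2^2+\beta^Ta+\tfrac12a^TBa,\qquad J_i(a)=(Ja)_i,$$
for any $K\ge\max\{1+\|\beta\|_\infty+\|B\|_\infty,\ \|J\|_\infty\}$.

**Remark 2.** For $B=(G+G^T)/2$, the function $\phi$ is the $\alpha$-potential of [20, Proposition 1], whose maximizer is an $\alpha$-Nash equilibrium. Under Assumption 2, Theorem 1 makes this maximizer an $\epsilon$-Nash equilibrium, for any $\epsilon$, by changing at most $|S|\,V(2R+1)$ actions.

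### 3.1 Local repair algorithm

Let $H$ be an undirected graph of maximum degree $\Delta$ that contains every link of $B$ and of $J$. We place no growth condition on $H$. Let $m:=\lceil4KV(R)/\delta\rceil$, and call $\{0,1/m,\dots,1\}$ the *grid*.

> **Algorithm 1: Local ascent followed by local repair**
>
> 1. Start from $a=0$. While some assignment of grid actions to a ball $\mathcal N_R(i)$ raises $\phi$ by more than $\delta/2$, adopt it. Call the result $a^*$.
> 2. Join two players of $\mathcal N_{2R+1}(S)$ if their distance in $H$ is at most $2$. Call the connected components *clusters*.
> 3. For each cluster, hold all other players at $a^*$. Search for grid actions on the cluster that give regret at most $2\epsilon$ to its members and their $H$-neighbors.
> 4. Output these actions on the clusters and $a^*$ elsewhere.

Let $M$ be the largest size of a ball of radius $4R+6$ in $H$.

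**Theorem 2 (Performance of Algorithm 1).** *Fix $\epsilon$, $K$, $\Delta$ and a subexponential $V$. For an LQ game whose backbone satisfies Assumption 2, Algorithm 1 outputs a $2\epsilon$-Nash equilibrium. Moreover:*

*(i) With $k$ irregular players, it uses $O(N)+2^{O(k)}$ arithmetic operations.*

*(ii) Fix $H$, mark each player independently with probability $p$, and let $J$ be chosen arbitrarily so that only marked players are irregular. If $p\le1/(2M^2)$, the number of operations is polynomial in $N$ with probability at least $1-1/N$. There is also a $p_0>0$, independent of $N$, such that the expected number is $O(N)$ for all $p\le p_0$.*

The proof is in Appendix B. Theorem 1 guarantees that every search in Step 3 succeeds, and a percolation estimate bounds the sizes of the clusters.

**Remark 3.** Adding a matrix $E$ to $G$ changes each regret by at most $\|E\|_\infty$. So if $G=B+J+E$, the output for $B+J$ is a $(2\epsilon+\|E\|_\infty)$-Nash equilibrium. Weak asymmetry spread over all links enters the error as in [20], while strong but sparse asymmetry does not enter it at all.

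### 3.2 Examples of networks

**Example 1 (Lattice with unreciprocated links).** Put arbitrary bounded symmetric weights on a grid of fixed dimension. With probability $p$, each player ignores some neighbors or reverses the sign of their influence. Here $M$ is polynomial in $1/\epsilon$, so Theorem 2 gives polynomial time up to a density $p$ that is polynomial in $\epsilon$ and independent of $N$.

**Example 2 (Directed small world).** Add to this lattice any bounded-degree set of possible long-range contacts. With probability $p$, each player replaces some of the neighbors he observes by such contacts. Theorem 2 applies for a constant $p>0$, although the resulting network may grow exponentially, since only the backbone must grow slowly.

In both examples, $\alpha$ is bounded away from zero once a single link of constant weight loses its reciprocal.

### 3.3 Networks of exponential growth

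The next result shows that Assumption 2 cannot be relaxed to any exponential rate, even for $k=1$.

**Theorem 3 (Necessity of slow growth).** *For every $h>0$ there are $C,\epsilon>0$ such that finding an $\epsilon$-Nash equilibrium is PPAD-complete for LQ games in which $K=3$, the backbone satisfies $|\mathcal N_r(i)|\le Ce^{hr}$, and $J$ has exactly one nonzero entry.*

The proof in Appendix C builds a potential that converts one one-way influence into two stronger ones. A binary tree of such converters supplies all the asymmetry of a polymatrix game. The increasing strength is carried by increasing populations of players, which is where exponential growth is used.

**Remark 4.** Unless PPAD can be solved in polynomial time, no screening radius independent of $N$ exists for these games. With such a radius, Algorithm 1 would solve them in polynomial time.

## 4 Conclusion

When asymmetry is sparse, the attainable accuracy depends on the growth of the symmetric network. Subexponential growth confines the effect of asymmetric links to a bounded distance and permits any fixed accuracy in linear time. Exponential growth lets one link carry the full difficulty of computing equilibria.

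Algorithm 1 requires coordination inside small groups, and its constants are large. It remains open whether an independent learning rule can match it. The best accuracy attainable at a given growth rate $h$, between Remark 1 and Theorem 3, is also open.

# APPENDIX

## A Proof of Theorem 1

**Key insight:** If the players in $S$ move little, the terms $J_i$ are almost constant. A constant term contributes nothing to the total gain of a player who returns to his initial action. Along such a trajectory, the game behaves like a potential game.

Set $\zeta:=\epsilon/(16K)=8\delta/\epsilon$.

**Step 1: Weighted potentials.** Fix a player $z$. Let $a^{[r]}$ equal $a$ on $\mathcal N_r(z)$ and $a^*$ elsewhere. Define
$$\phi_z(a):=\sum_{r\ge0}(1-\theta)\theta^r\phi(a^{[r]}),\qquad w_i:=\theta^{d(z,i)},$$
with $w_i=0$ if $d(z,i)=\infty$. Only the terms with $r\ge d(z,i)$ depend on $a_i$, and their weights sum to $w_i$. By Assumption 1, $\partial_i\phi(a^{[r]})=\partial_i\phi(a)$ for $r>d(z,i)$, and the two differ by at most $K$ for $r=d(z,i)$. Hence
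$$|\partial_i\phi_z(a)-w_i\partial_i\phi(a)|\le(1-\theta)Kw_i=\tfrac{\epsilon}{8}w_i. \tag{2}$$

**Step 2: A returning trajectory.** Fix a horizon $T$. Let $x^0$ equal $a^*$ outside $\mathcal N_R(S)$. With $\psi(u):=\operatorname{sign}(u)\max\{|u|-\epsilon/2,0\}$, define
$$x_i^{k+1}=\mathcal P\Big[x_i^k+\frac{\zeta\kappa_k}{2K}\,\psi\big(g_i(x^k)\big)\Big],\qquad \ell_i^k=\sum_{j<k}|x_i^{j+1}-x_i^j|,\qquad \kappa_k=1-\frac{\max_{i\in S}\ell_i^k}{\zeta}.$$
(The maximum is $0$ if $S$ is empty.) Since $|g_i|\le2K$, step $k$ moves each player by at most $\zeta\kappa_k$. By induction, $\kappa_k\in[0,1]$ and $\ell_i^k\le\zeta$ for all $i\in S$ and all $k$.

The restriction of $x^T$ to $\mathcal N_R(S)$ is a continuous function of the restriction of $x^0$. By Brouwer's theorem, we can choose $x^0$ so that
$$x_i^T=x_i^0\quad\text{for all }i\in\mathcal N_R(S). \tag{3}$$

**Step 3: Movement raises every weighted potential.** Let $\xi$ lie on the segment from $x^k$ to $x^{k+1}$. Then $|\partial_i\phi(\xi)-\partial_i\phi(x^k)|\le K\zeta$. Also $|J_i(x^k)-J_i(x^0)|\le K\zeta$, because $J_i$ depends only on the actions in $S$. Together with (2), this gives
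$$\big|\partial_i\phi_z(\xi)-w_i\big(g_i(x^k)-J_i(x^0)\big)\big|\le\big(\tfrac\epsilon8+2K\zeta\big)w_i=\tfrac\epsilon4w_i.$$
A player moves only in the direction of $g_i$, and only if $|g_i|>\epsilon/2$. So $g_i(x^k)(x_i^{k+1}-x_i^k)\ge\frac\epsilon2|x_i^{k+1}-x_i^k|$. Integrating $\nabla\phi_z$ along all the segments,
$$\phi_z(x^T)-\phi_z(x^0)\ge\frac\epsilon4\sum_iw_i\ell_i^T-\sum_iw_iJ_i(x^0)(x_i^T-x_i^0).$$
The last sum vanishes, since $J_i\equiv0$ for $i\notin S$ and (3) holds for $i\in S$. As $w_z=1$, we obtain for every player $z$ that
$$\ell_z^T\le\frac4\epsilon\big(\phi_z(x^T)-\phi_z(x^0)\big). \tag{4}$$

**Step 4: Three bounds on movement.** Let $D_r:=\phi((x^T)^{[r]})-\phi((x^0)^{[r]})$, so that the difference in (4) is $\sum_r(1-\theta)\theta^rD_r$. We have $D_r\le K|\mathcal N_r(z)|$. By (1) and $K(1-\theta)\le1$, the terms with $r>R$ contribute at most $\delta$.

- If $z\in S$, then $D_r=0$ for $r\le R$ by (3). So $\ell_z^T\le4\delta/\epsilon=\zeta/2$. Therefore $\kappa_k\ge1/2$ for all $k\le T$.
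- If $d(z,S)>2R$, then $\mathcal N_R(z)$ misses $\mathcal N_R(S)$. For $r\le R$ we then have $(x^0)^{[r]}=a^*$, and $D_r\le\delta$ by Definition 2. So $\ell_z^T\le8\delta/\epsilon=\zeta$, and $|x_z^k-a_z^*|\le\zeta$ for all $k\le T$.
- For every $z$, the bound $D_r\le KN$ gives $\ell_z^T\le4KN/\epsilon$.

**Step 5: An equilibrium.** By the third bound, some $k<T$ satisfies $\|x^{k+1}-x^k\|_1\le4KN^2/(\epsilon T)$. Let $T\to\infty$, and let $(\bar x,\bar\kappa)$ be a limit point of the corresponding pairs $(x^k,\kappa_k)$. Then $\bar\kappa\ge1/2$ and
$$\bar x_i=\mathcal P\Big[\bar x_i+\frac{\zeta\bar\kappa}{2K}\psi(g_i(\bar x))\Big]\quad\text{for all }i.$$
Thus $\bar x$ is $\epsilon/2$-stationary. Moreover, $|\bar x_z-a^*_z|\le\zeta$ whenever $d(z,S)>2R$.

Let $\hat a$ equal $\bar x$ on $\mathcal N_{2R+1}(S)$ and $a^*$ elsewhere. Then $\|\hat a-\bar x\|_\infty\le\zeta$, and the two profiles agree on $S$.

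A player $i\in\mathcal N_{2R+1}(S)$ has the same action in both profiles, and $|g_i(\hat a)-g_i(\bar x)|\le K\zeta$. By concavity, his regret at $\hat a$ is at most $\epsilon/2+K\zeta<\epsilon$.

Any other player $i$ has $g_i=\partial_i\phi$ and plays $a_i^*$. His regret at $a^*$ is at most $\delta$ by Definition 2. His neighbors are at distance greater than $2R$ from $S$, so their actions in $\hat a$ are within $\zeta$ of $a^*$. His regret at $\hat a$ is therefore at most $\delta+K\zeta<\epsilon$. ∎

## B Proof of Theorem 2

**Correctness.** Rounding the actions in a ball of radius $R$ to the grid changes $\phi$ by at most $KV(R)/m\le\delta/2$. Hence Step 1 ends at an $(R,\delta)$-maximizer $a^*$.

Take the equilibrium given by Theorem 1 and round it to the grid. It still equals $a^*$ outside the clusters. The regret of player $i$ is $2K$-Lipschitz in $a_i$ and $1$-Lipschitz in $(Ga)_i$, so it grows by at most $4K/m\le\epsilon$.

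The closed $H$-neighborhood of a player meets at most one cluster. Therefore the rounded profile solves every search in Step 3, and any solutions of these searches can be combined. A player whose neighborhood meets no cluster has the same regret in the output as in the rounded profile.

**Running time.** The range of $\phi$ has length at most $KN$, so Step 1 makes at most $2KN/\delta$ updates. Each update requires re-examining a bounded number of balls, at bounded cost each. Steps 1 and 2 thus take $O(N)$ operations. A cluster of size $s$ costs $O(s(m+1)^s)$.

Every clustered player is within $H$-distance $2R+2$ of an irregular player. The clusters therefore have total size at most $Mk$, which proves (i).

For (ii), assign to each cluster the set $I$ of marked players within $H$-distance $2R+2$ of it. This set is connected in the graph that joins players at $H$-distance at most $4R+6$, whose degrees are below $M$. The clusters assigned a given $I$ have total size at most $M|I|$.

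A connected set of size $n$ is traced by a walk of length $2(n-1)$. So there are at most $NM^{2n}$ such sets, and each is entirely marked with probability $p^n$. If $p\le1/(2M^2)$, then with probability at least $1-1/N$ no connected marked set has size $\lceil2\log_2N\rceil$. All clusters then have size $O(\log N)$, and the cost is polynomial. Finally, the expected cost of Step 3 is at most a constant times
$$N\sum_{n\ge1}(pM^2)^n\,Mn\,(m+1)^{Mn}.$$
This is $O(N)$ when $pM^2(m+1)^M\le1/2$. Since $M$ is bounded in terms of $\Delta$ and $R$, this gives $p_0$. ∎

## C Proof of Theorem 3

**Key insight:** Call a number *low* if it is at most $1/8$ and *high* if it is at least $7/8$. Call a pair $(y,t)$ *obedient* if $y$ low implies $t$ low, and $y$ high implies $t$ high. A strong one-way link from $y$ to $t$ enforces obedience without acting back on $y$. We show that a potential can pass obedience from one pair to two others. The tool is a rapidly oscillating term $U(s,MZ)$, which pushes $Z$ with a force of order $M$ while its force on $s$ stays bounded.

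Membership in PPAD is standard [11], since it suffices to approximate a fixed point of the Lipschitz map $a\mapsto\mathcal P[\beta+Ga]$. We prove hardness. Symbols introduced below are local to this appendix, and no constant depends on the size of the instance.

**Step 1: The source problem.** By [21, Theorem 1], there is a constant $\epsilon_0>0$ for which finding an $\epsilon_0$-Nash equilibrium of a degree-three, two-action polymatrix game with payoffs in $[0,1]$ is PPAD-hard. Let $x_i$ be the probability of action 1, and let $F_i(x)$ be its payoff advantage over action 0. An $\epsilon_0$-stationary point of $F$ is such an equilibrium.

Round the coefficients of $F$ to a fine fixed grid, rescale, and pad with zero functions. It follows that finding a $1$-stationary point of $F:[0,1]^n\to\mathbb R^n$ is PPAD-hard, where $n=2^D$ and each $F_i$ comes from a fixed finite list of affine functions of at most three coordinates. Each coordinate occurs in at most three of the $F_i$.

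**Step 2: An oscillating function.** Let $\rho:=1/32$ and $c(Z):=\frac12+\frac14\sin2\pi Z$. Take a smooth odd function $b$ with $|b|\le1$ that equals $1$ on $[\rho,3\rho]$ and vanishes outside $(-4\rho,4\rho)$. Define
$$\bar b(s):=\int_0^1b(s-c(Z))\,dZ,\qquad U(s,Z):=2\int_0^Z\big[b(s-c(Z'))-\bar b(s)\big]\,dZ'.$$
The integrand defining $\bar b(s)$ vanishes unless $\sin2\pi Z$ lies in an interval of length $1$. This happens on at most half a period, so $|\bar b|\le1/2$.

The function $U$ is smooth, periodic in $Z$, and zero when $s$ is low or high. Its derivatives are therefore bounded, and $U_Z:=\partial U/\partial Z$ satisfies
$$U_Z(s,Z)\ \begin{cases}\ge1&\text{if }s-c(Z)\in[\rho,3\rho],\\ \le-1&\text{if }s-c(Z)\in[-3\rho,-\rho],\\ =0&\text{if $s$ is low or high.}\end{cases} \tag{5}$$

**Step 3: The converter.** Fix the following smooth functions:

- $k$, with values in $[0,1]$, equal to $1$ on $[0,7/8]$ and $0$ on $[15/16,1]$;
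- $\psi$, with values in $[0,1]$, equal to $0$ on $(-\infty,\rho]$ and $1$ on $[3\rho,\infty)$;
- $\operatorname{sg}$, with values in $[-1,1]$, equal to $\operatorname{sign}(u)$ for $|u|\ge1/20$;
- $q_1,q_2$, with values in $[-1,1]$, such that $q_i(z)=2\chi_i-1$ whenever $\chi_1,\chi_2\in\{0,1\}$ and $|z-(1+\chi_1+2\chi_2)/5|\le1/20$;
- $\xi$, with values in $[0,1]$, equal to $0$ at low and $1$ at high arguments.

For $y,t,z,y_1,t_1,y_2,t_2\in[0,1]$ and constants $A,M\ge1$, put
$$s_i=y_ik(t_i),\quad \chi_i=\psi\big(s_i-c(Mt_i)\big),\quad \sigma=\frac{1+\chi_1+2\chi_2}{5},\quad p=c(M^2z)+2\rho\operatorname{sg}(\sigma-z),$$
$$W=y(p-t)+A\Big[U(t,M^2z)+\sum_{i=1,2}\Big(U(s_i,Mt_i)+\frac M2t_iq_i(z)\Big)\Big].$$
Differentiating gives, with absolute implied constants,
$$\begin{aligned}
&\partial_yW=p-t,\qquad |\partial_tW|,\ |\partial_{y_i}W|=O(A),\\
&\partial_zW=AM^2\big[U_Z(t,M^2z)+O(1/A+1/M)\big],\\
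&\partial_{t_i}W=AM\big[U_Z(s_i,Mt_i)+\tfrac12q_i(z)+O(1/A+1/M)\big].
\end{aligned} \tag{6}$$

Take a complete binary tree of depth $D$, with leaves indexed by $[n]$. Each node $\nu$ has variables $y_\nu,t_\nu$, and each internal node also has $z_\nu$. The *level* of these variables is the depth $|\nu|$. Let $W_\nu$ be $W$ evaluated at the variables of $\nu$ and the pairs of its two children. Let $X:=(\xi(t_j))_{j\in[n]}$, and define
$$\Psi:=\sum_{\nu\text{ internal}}\Lambda^{|\nu|}W_\nu+\Lambda^D\sum_{j\in[n]}y_jF_j(X).$$
The *force* on a variable $v$ of level $l$ is $f_v:=\Lambda^{-l}\partial_v\Psi$.

Choose $A$ large, then a large perfect square $\Lambda$, and then $M$ large. The bounds $O(A)$ in (6) do not depend on $M$, and neither do the derivatives of the leaf terms. We can therefore ensure that $AM\ge\Lambda$ and that, at each internal node with child pairs $(y_i,t_i)$,
$$\begin{aligned}
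&|f_y-(p-t)|\le\tfrac1{64},\qquad \Big|\frac{f_z}{AM^2}-U_Z(t,M^2z)\Big|\le\tfrac14,\\
&\Big|\frac{\Lambda f_{t_i}}{AM}-U_Z(s_i,Mt_i)-\tfrac12q_i(z)\Big|\le\tfrac14,
\end{aligned} \tag{7}$$
while $|f_{y_j}-F_j(X)|\le1/64$ at each leaf $j$.

Call a variable $v$ *balanced* if $f_v\ge1/64$ implies $v\ge15/16$, and $f_v\le-1/64$ implies $v\le1/16$.

**Lemma 1 (Propagation of obedience).** *Suppose the root pair is obedient and every variable other than the root's $t$ is balanced. Then $X$ is $1$-stationary for $F$.*

*Proof.* Consider an internal node whose pair $(y,t)$ is obedient. We use (5) and (7) throughout.

(a) *$|t-p|\le\rho$.* Note that $p\in[3/16,13/16]$. If $p-t>\rho$, then $f_y\ge1/64$, so $y$ is high. Then $t\ge7/8>p$, a contradiction. The other sign is symmetric.

(b) *$|z-\sigma|<1/20$.* If $\sigma-z\ge1/20$, then $p=c(M^2z)+2\rho$, and (a) gives $t-c(M^2z)\in[\rho,3\rho]$. So $f_z\ge3/4$ and $z\ge15/16>\sigma$, a contradiction. The other sign is symmetric.

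(c) *$\chi_i\in\{0,1\}$ for $i=1,2$.* Otherwise $s_i-c(Mt_i)\in(\rho,3\rho)$, so $f_{t_i}\ge1-\frac12-\frac14$ and $t_i\ge15/16$. Then $s_i=0<c(Mt_i)$, a contradiction. With (b), it follows that $q_i(z)=2\chi_i-1$.

(d) *Both child pairs are obedient.* If $y_i$ is low, then $s_i$ is low and $\chi_i=0$. So $f_{t_i}\le-1/4$, and $t_i$ is low. If $y_i$ is high and $t_i$ is not, then $s_i=y_i$ is high and $\chi_i=1$. So $f_{t_i}\ge1/4$ and $t_i\ge15/16$, a contradiction.

By induction, every leaf pair is obedient. If $F_j(X)>1$, then $y_j$ is high, so $t_j$ is high and $X_j=1$. Likewise, $F_j(X)<-1$ gives $X_j=0$. ∎

**Step 4: Quadratic approximation.**

**Lemma 2.** *Let $f$ be smooth on a cube $[0,1]^d$, and let $\eta>0$. There are $\tau>0$, a rational quadratic polynomial $P$ and finitely many rational affine functions $L_j$ with the following property. Put $\hat f(x,\omega):=P(x)+\sum_j\omega_jL_j(x)$, with $\omega_j\in[0,1]$. If $\omega_j=1$ whenever $L_j(x)>\tau$ and $\omega_j=0$ whenever $L_j(x)<-\tau$, then $\|\nabla_x\hat f-\nabla f\|_\infty\le\eta$.*

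*Proof.* Polynomials are dense in $\mathcal C^1$ and are spanned by powers of linear forms. So it suffices to treat $f(x)=\pi(e^Tx)$ for a univariate polynomial $\pi$ and a vector $e\neq0$. Moving a multiple of $(e^Tx)^2$ into $P$, we may assume $\pi''>0$ on the range of $e^Tx$.

Partition this range finely at points $r_0<r_1<\cdots$. Let $c_j:=\pi'(r_j)-\pi'(r_{j-1})>0$, and take
$$\hat f=\pi'(r_0)\,e^Tx+\sum_{j\ge1}\omega_jc_j(e^Tx-r_j).$$
For small $\tau$, all but at most one of the $\omega_j$ equal the indicator of $e^Tx\ge r_j$. The gradient error is then at most $2\|e\|_\infty\max_jc_j$. A small perturbation of the coefficients, with $\tau$ halved, makes them rational. ∎

**Step 5: Bounded degrees and weights.** We use explicit expanders, namely powers of the Margulis–Gabber–Galil graphs [10; 13, Section 8]. For each $\lambda>0$ there is an integer $d_\lambda$ such that, for every perfect square $m$, one can construct in time polynomial in $m$ a symmetric stochastic $m\times m$ matrix $E_m$ with entries in $d_\lambda^{-1}\mathbb Z$ and norm at most $\lambda$ on mean-zero vectors.

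Apply Lemma 2 to $W$ and to the finitely many types of leaf terms, with a common $\tau\le2^{-10}$. Let $m_0$ be a perfect square. Replace each variable $v$ of level $l$ by a population of $m_v:=m_0\Lambda^l$ players with actions $a_v\in[0,1]^{m_v}$. The *value* of $v$ is their mean action.

Replace each term $\Lambda^lf$ of $\Psi$ by $m:=m_0\Lambda^l$ copies of $\hat f$, each with its own auxiliary players $\omega$. An argument $v$ of $f$ has level $l$ or $l+1$. Average $a_v$ over $m$ equal blocks, apply $E_m$, and give entry $j$ of the result to copy $j$.

This defines a nonnegative matrix $T$ with row sums $1$ and column sums $m/m_v$. The entries of $Ta_v$ differ from the value of $v$ by at most $\lambda$ on average. Each column of $T$ has squared Euclidean norm at most $\lambda^2+1/m_0$.

Let $\hat\Psi$ be the sum of all copies, with all squares of individual actions deleted. Before the deletion, its derivative with respect to member $i$ of population $v$ is
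$$\sum_{\text{terms containing }v}\ \sum_jT_{ji}\,\partial_v\hat f(\text{copy }j).$$
If each factor $\partial_v\hat f(\text{copy }j)$ is replaced by $\partial_vf$ at the population values, this expression becomes exactly $f_v$. Each variable occurs in at most four terms. Hence, whenever the auxiliary players are $\tau$-stationary,
$$\frac1{m_v}\sum_i\Big|\frac{\partial\hat\Psi}{\partial a_{v,i}}-f_v\Big|\le C_1(\eta+\lambda)+C_2(\eta)\Big(\lambda^2+\frac1{m_0}\Big). \tag{8}$$
Here $C_1$ depends only on the Lipschitz constants of the gradients $\nabla f$, and the second term accounts for the deleted squares. Choose $\eta$, and then $\lambda$ and $m_0$, so that the right side is at most $2^{-11}$.

Now let $(y,t)$ be the root pair. Add two players with actions $y_0,t_0$, and set
$$\Phi:=\hat\Psi+2^{-8}y_0\sum_i\big(a_{y,i}-\tfrac12\big)+K_0\big(t_0-\tfrac12\big)\sum_ia_{t,i},$$
where $K_0/2>1+\max|\partial\hat\Psi/\partial a_{t,i}|$. Let $\hat g$ be $\nabla\Phi$ with the extra term $(2K_0m_0+2)(y_0-\frac12)$ in the coordinate of $t_0$. This term is the only one-way link.

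Consider a $\tau$-stationary point of $\hat g$. We check the two hypotheses of Lemma 1 for the population values.

*Obedience of the root.* If $y$ is high, then $\hat g_{y_0}\ge3\cdot2^{-11}>\tau$, so $y_0=1$. This forces $t_0=1$, which in turn forces $a_{t,i}=1$ for all $i$. In the same way, $y$ low forces $y_0=0$, $t_0=0$ and $t=0$.

*Balance.* Let $v$ be any variable other than the root's $t$, and suppose $f_v\ge2^{-6}$. A member with action below $1$ has $\hat g\le\tau$. His summand in (8) is therefore at least $2^{-6}-2^{-8}-\tau\ge2^{-7}$. By (8), at most $1/16$ of the members are of this kind, so $v\ge15/16$. The case $f_v\le-2^{-6}$ is symmetric.

Lemma 1 now yields a solution of the source problem. There are $O((2\Lambda)^D)=n^{O(1)}$ players, with bounded degrees and with coefficients from a fixed finite set of rationals. After dividing $\hat g$ and $\tau$ by a constant, we have shown that it is PPAD-hard to find a $\tau$-stationary point of
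$$\hat g(x)=\hat b+Qx+\hat Jx.$$
Here $Q$ is symmetric with zero diagonal and at most $\Delta_0$ nonzero entries per row, $\hat J$ has one nonzero entry, and all coefficients lie in $[-1,1]$. Both $\tau$ and $\Delta_0$ are absolute constants.

**Step 6: Slow growth and the LQ form.** Fix an integer $\ell\ge\max\{2,\,h^{-1}\log(\Delta_0+1)\}$. Let $c_0:=1/(2\Delta_0)$ and $\mu:=c_0^2/(2\ell+2)$.

For each edge $\{i,j\}$ of $Q$, put $c_i:=c_0$ and $c_j:=c_0Q_{ij}$. Replace the edge by a path $i,p_1,\dots,p_\ell,j$ with symmetric weights $c_i/2,\frac12,\dots,\frac12,c_j/2$. Give $p_1$ and $p_\ell$ the bias $\beta=1/4$, and give the other path players bias $0$. The best response of $p_r$ is then $(p_{r-1}+p_{r+1})/2$, where $p_0:=\frac12+c_ix_i$ and $p_{\ell+1}:=\frac12+c_jx_j$ lie in $[0,1]$.

At an $\epsilon$-Nash equilibrium of an LQ game, each action is within $e:=\sqrt{2\epsilon}$ of the best response. So the path actions interpolate linearly between $p_0$ and $p_{\ell+1}$, up to an error $O(\ell^2e)$. The path contributes to $g_i$ the amount
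$$\frac{c_i}{2}p_1=\frac{c_i}{4}+\frac{\ell c_i^2}{2\ell+2}\,x_i+\mu Q_{ij}x_j+O(\ell^2e),$$
and it contributes the analogous amount to $g_j$.

Let $\gamma_i\le1/8$ be the sum of the coefficients of $x_i$ over the paths ending at $i$. Attach to $i$ a pendant player with bias $0$, using a symmetric rational weight $w_i\in[0,1]$ with $|w_i^2+\gamma_i-1|\le\mu\tau/2$. This player contributes $w_i^2x_i+O(e)$ to $g_i$. Together with the paths, it cancels the term $-x_i$ up to $\mu\tau/2+O(\ell^2e)$.

Finally, let $\beta_i$ be $\mu\hat b_i$ minus the sum of the constants $c_i/4$, and let $J:=\mu\hat J$. At every $\epsilon$-Nash equilibrium,
$$|g_i-\mu\hat g_i(x)|\le\mu\tau/2+O(\ell^2e).$$
Obtain $x'$ from $x$ by rounding each coordinate within $e$ of $0$ or $1$ to that endpoint. Let $\epsilon$ be a sufficiently small constant. If $\hat g_i(x')>\tau$, then $g_i>e$. Since the best response is $\mathcal P[x_i+g_i]$, this forces $x_i\ge1-e$, so $x_i'=1$. The other sign is symmetric. Hence $x'$ is $\tau$-stationary for $\hat g$.

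The game has $\|\beta\|_\infty\le1/4$, $\|B\|_\infty\le5/4$ and $\|J\|_\infty\le1$, so we may take $K=3$. The backbone has degrees at most $\Delta_0+1$, and its branching vertices are more than $\ell$ apart. A ball of radius $r$ therefore contains at most $C(\Delta_0+1)^{r/\ell}\le Ce^{hr}$ players, where $C$ depends only on $h$. ∎
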